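\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{microtype}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{Def}{Definition}
\newtheorem{exa}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Linear Boolean classification for annuli\\ in the Johnson range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $m^*(a,b,n)$ be the least rank of a binary matrix with $n$ columns whose kernel has no vector of weight in $[a,b]$. This is the number of linear queries needed to separate two classes whose sumset is an annulus. Abbe, Alon, Bandeira and Sandon proved that $m^*(a,b,n)=m^*(1,b,n-a+1)$ when $b\ge 2a-2$, and conjectured that this identity holds up to $o(n)$ whenever $a/n\to\alpha$ and $b/n\to\beta>\alpha$. We prove the exact identity for
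\[
b\ \ge\ \max\Big\{a,\ 2a-\frac{2a^2}{n-a}\Big\}+24\,n^{5/6}.
\]
This gives the conjecture for all $\alpha<\beta$ with $\beta\ge 2\alpha(1-2\alpha)/(1-\alpha)$, and in particular for all $1/3\le\alpha<\beta$. It follows that, for $\alpha<\beta$, reading single coordinates is asymptotically optimal if and only if $\alpha+2\beta\ge1$. The conjecture remains open for $\alpha<\beta<2\alpha(1-2\alpha)/(1-\alpha)$.
\end{abstract}

\section{Introduction}
An unknown vector $x\in\F_2^n$ lies in one of two disjoint sets $S_1,S_2$, and we want to find out which one by asking, non-adaptively, for parities of its coordinates. This is the {\it linear Boolean classification} problem of Abbe, Alon, Bandeira and Sandon \cite{aabs}. The queries succeed precisely when the kernel of the matrix they form is disjoint from $S_1+S_2$. Here are two instances, with $n$ a large multiple of $100$.

\begin{exa}\label{ex1}
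The vectors of $S_1$ are those of weight at most $0.01n$, and the vectors of $S_2$ are those of weight $0.4n$.
\end{exa}
The sumset consists of all vectors of weight between $0.39n$ and $0.41n$. If each query reads a single coordinate, a strategy called {\it polling}, then fewer than $0.39n$ coordinates can be left unread, so $0.61n+1$ queries are needed. How much do general parities save? We will see that they save exactly one query.

\begin{exa}\label{ex2}
The vectors of $S_1$ are those of weight at most $0.05n$, and the vectors of $S_2$ are those of weight $0.3n$.
\end{exa}
Now the kernel has to avoid the weights from $0.25n$ to $0.35n$. One can ignore $0.25n-1$ coordinates and apply to the others the parity checks of a code of distance greater than $0.35n$. By the Gilbert--Varshamov bound, this saves a linear number of queries over polling. We will see that with an optimal code, this strategy cannot be improved.

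In general, let $m^*(a,b,n)$ be the least number of queries when the sumset is the annulus of vectors with weight in $[a,b]$. For $a=1$ this is the least redundancy of a linear code of length $n$ and distance greater than $b$. The strategy of Example \ref{ex2} is optimal exactly when
\begin{align}
m^*(a,b,n)=m^*(1,b,n-a+1). \label{identity}
\end{align}

\subsection{Results}
The main result of \cite{aabs} is that \eqref{identity} holds for $b\ge 2a-2$. The same paper gives examples with $b-a\le 2$ where it fails, and conjectures that
\begin{align}
m^*(a,b,n)=m^*(1,b,n-a+1)+o(n) \quad\text{if } a/n\to\alpha,\ b/n\to\beta,\ \alpha<\beta. \label{conj}
\end{align}
See also \cite[Open Problem 7.2]{bandeira}. (In \cite{aabs} the right-hand side is written using the optimal asymptotic rate of linear codes. The form \eqref{conj} does not presuppose that this rate exists as a limit.)

We prove \eqref{identity} for all $1\le a<b\le n$ such that
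\begin{align}
b\ \ge\ \max\Big\{a,\ 2a-\frac{2a^2}{n-a}\Big\}+24\,n^{5/6} \label{range}
\end{align}
(Proposition \ref{main}). The second term in the maximum is the threshold in Johnson's bound \cite{johnson} for vectors of weight $a$ and length $n-a$. For $a\ge n/3$, condition \eqref{range} is just $b-a\ge 24n^{5/6}$. For fixed $\alpha<\beta$ there are two consequences.
\begin{itemize}
\item Conjecture \eqref{conj} holds when $\beta\ge 2\alpha(1-2\alpha)/(1-\alpha)$. If this inequality is strict, there is no error term for large $n$ (Corollary \ref{asymp}). The range includes all $\alpha\ge 1/3$, and all $\beta\ge 6-4\sqrt2\approx0.343$.
\item Polling is optimal up to $o(n)$ queries if and only if $\alpha+2\beta\ge1$. If $\alpha+2\beta>1$ and $n$ is large, $m^*(a,b,n)$ is given by an explicit formula (Corollary \ref{polling}).
\end{itemize}
We do not settle the whole conjecture. The earlier results known to us cover $\beta\ge2\alpha$ \cite{aabs} and $\alpha\ge1/2$ \cite{efin}, which leaves a quarter of the triangle $0\le\alpha<\beta\le1$. The region left by the present paper is about $4.5\%$ of that triangle.

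Proposition \ref{main} comes from a structural statement. Under \eqref{range}, {\it every} subspace avoiding the annulus becomes a code of distance greater than $b$ after shortening on $a-1$ suitable coordinates (Proposition \ref{structure}). Section \ref{counter} shows that this statement fails for every fixed ratio $\beta/\alpha\in(1,2)$ once $\alpha$ is small enough.

\subsection{Background on codes with forbidden weights}
Finding a largest subspace disjoint from a given set is the critical problem of Crapo and Rota \cite{crapo}. For a punctured ball it is the problem of optimal linear codes, and we use the following classical facts. Let $k$ be the largest dimension of a binary linear code of length $L$ and distance at least $d$, where $d/L\to\delta$. If $\delta<1/2$, then $k\ge(1-H(\delta))L-o(L)$, where $H$ is the binary entropy \cite{varshamov}. If $\delta\ge1/2$, then $k=o(L)$ \cite{plotkin}. For any linear code of length $L$, dimension $k$ and distance at least $d$, the Griesmer bound \cite{griesmer} states that
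\begin{align}
L\ \ge\ \sum_{i=0}^{k-1}\lceil d/2^i\rceil. \label{gries}
\end{align}
Baumert and McEliece \cite{bm} showed that for each fixed $k$ and all sufficiently large $d$, some code attains equality in \eqref{gries}.

For a single forbidden weight, Enomoto, Frankl, Ito and Nomura \cite{efin} proved that $m^*(a,a,n)=n-a+1$ for even $a>n/2$, and they also solved the case of even $a=n/2$. Their method pairs up columns of a parity-check matrix and applies to codes of rate at least $1/2$. The problem was studied further by Bassalygo, Cohen and Z\'emor \cite{bcz} and by Sidorenko \cite{sidorenko}, who settled several cases with $2a<n\le 2a+6$.

The hypothesis $b\ge2a-2$ of \cite{aabs} makes the kernel vectors of weight below $a$ closed under addition. Without it, the sum of two such vectors can jump over the annulus. We keep one step from \cite{aabs}, the induction that removes a vector of weight at most $b-a+1$. When there is no such vector, we work with random kernel vectors whose weight is concentrated. Their expected weight must also avoid the annulus, up to a small error, and it can be moved in small steps even though the kernel has large distance.

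\section{Preliminaries}
\subsection{Formal definitions and hitting sets}
We write $w(x)$ for the Hamming weight of $x\in\F_2^n$, and $w_S(x)$ for its weight on a set $S\subseteq[n]$ of coordinates.

\begin{Def}
For integers $1\le a\le b$ and $n\ge a$, let $A(a,b,n)=\{x\in\F_2^n: a\le w(x)\le b\}$. Let $m^*(a,b,n)$ be the least codimension of a subspace of $\F_2^n$ which avoids $A(a,b,n)$, that is, which is disjoint from it. We allow $b>n$.
\end{Def}

\begin{Def}
Let $V$ be a subspace avoiding $A(a,b,n)$. A vector of $V$ is sparse if its weight is less than $a$, and dense if its weight is greater than $b$. A hitting set for $V$ is a set $T\subseteq[n]$ that meets the support of every nonzero sparse vector of $V$.
\end{Def}

\begin{lemma}\label{reduction}
If every subspace avoiding $A(a,b,n)$ has a hitting set of size at most $a-1$, then \eqref{identity} holds.
\end{lemma}
\begin{proof}
If $C$ avoids $A(1,b,n-a+1)$, then $\F_2^{a-1}\times C$ avoids $A(a,b,n)$ and has the same codimension. This is the upper bound of \cite{aabs}. Conversely, let $V$ avoid $A(a,b,n)$, and enlarge a hitting set to a set $T$ of size $a-1$. The vectors of $V$ that vanish on $T$ form a subspace of $\F_2^{[n]\setminus T}$ which avoids $A(1,b,n-a+1)$. Its dimension is at least $\dim V-(a-1)$, so its codimension is at most $n-\dim V$.
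\end{proof}

\subsection{Random vectors with concentrated weight}
Whenever random vectors are added, they are taken to be independent.

\begin{Def}
For a random vector $Y$ in $\F_2^n$, a coordinate $c\in[n]$ and a vector $y\in\F_2^n$, let
\begin{align*}
\lambda_Y(c)&=\E(-1)^{Y_c}, &
\mu(Y)&=\E\, w(Y)=\frac12\sum_{c=1}^n\big(1-\lambda_Y(c)\big),\\
\|y\|_Y&=\sum_{c\in\supp(y)}\lambda_Y(c), &
\nu(Y)&=\max_{z\in\F_2^n}\Var\, w(z+Y).
\end{align*}
\end{Def}

\begin{lemma}\label{basic}
Let $X,Y$ be independent random vectors and let $y\in\F_2^n$.
\begin{enumerate}
\item[(i)] $\lambda_{X+Y}=\lambda_X\lambda_Y$ and $\nu(X+Y)\le\nu(X)+\nu(Y)$.
\item[(ii)] $\mu(y+Y)=\mu(Y)+\|y\|_Y$, and hence $\mu(X+Y)=\mu(Y)+\E\|X\|_Y$.
\item[(iii)] If $\lambda_Y\ge0$, then $\|\cdot\|_Y$ is nonnegative and subadditive, $\mu(Y)\le n/2$, and $\mu(X+Y)\ge\mu(Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The product formula follows from independence. For $f=w(z+X+Y)$, the law of total variance and the convexity of the variance give the Efron--Stein inequality
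\[
\Var f=\E_Y\Var_X f+\Var_Y\E_X f\le \E_Y\Var_X f+\E_X\Var_Y f,
\]
and the right-hand side is at most $\nu(X)+\nu(Y)$. For (ii), flipping coordinate $c$ changes its expectation by $\Pr[Y_c=0]-\Pr[Y_c=1]=\lambda_Y(c)$. Part (iii) follows from (ii) and the definitions.
\end{proof}

Every large set supports a random vector with small $\nu$ and no large atom. Statements of this kind are familiar from correlation rounding \cite{rt} and from Eldan's measure decompositions \cite{eldan}. We include a short proof of the version needed here.

\begin{lemma}\label{entropy}
Let $B\subseteq\F_2^n$ be nonempty and let $t>0$. There is a random vector $Z$ with values in $B$ such that $\nu(Z)\le n^2/(2t)$ and $\Pr[Z=x]\le e^t/|B|$ for all $x$.
\end{lemma}
\begin{proof}
Let $\chi_x=((-1)^{x_c})_{c\in[n]}\in\mathbb{R}^n$. For a probability distribution $p$ on $B$, put $g_p=\sum_x p(x)\chi_x$ and
\[
\Psi(p)=\frac{t}{4n}\|g_p\|_2^2-\sum_{x\in B}p(x)\ln p(x).
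\]
Let the law $p$ of $Z$ be a maximizer of $\Psi$. It is positive on all of $B$, since $-s\ln s$ has infinite slope at $0$. The first-order condition says that $\ln p(x)-\frac{t}{2n}\langle g_p,\chi_x\rangle$ is constant on $B$. Since $|\langle g_p,\chi_x\rangle|\le n$, we get $\max p\le e^t\min p\le e^t/|B|$.

Fix $z\in\F_2^n$, and let $f(x)=w(z+x)-\mu(z+Z)$ and $\sigma^2=\E f(Z)^2$. For small $|s|$, the function $p\cdot(1+sf)$ is a probability distribution. The second derivative of $\Psi$ along this line at $s=0$ is
\[
\frac{t}{2n}\big\|\E f(Z)\chi_Z\big\|_2^2-\sigma^2,
\]
which must be nonpositive. Since $w(z+x)=(n-\langle\chi_z,\chi_x\rangle)/2$ and $\E f(Z)=0$,
\[
\sigma^2=-\frac12\big\langle\chi_z,\E f(Z)\chi_Z\big\rangle\le\frac{\sqrt n}{2}\sqrt{\frac{2n\sigma^2}{t}}.
\]
Thus $\sigma^2\le n^2/(2t)$.
\end{proof}

\section{Results}
Our main result is the following.

\begin{prop}\label{main}
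Let $1\le a<b\le n$ be integers with
\[
b\ \ge\ \max\Big\{a,\ 2a-\frac{2a^2}{n-a}\Big\}+24\,n^{5/6}.
\]
Then $m^*(a,b,n)=m^*(1,b,n-a+1)$.
\end{prop}

By Lemma \ref{reduction}, it is a consequence of the next statement.

\begin{prop}\label{structure}
Let $a,b,n$ be integers with $1\le a<n$ that satisfy \eqref{range}. Then every subspace $V$ avoiding $A(a,b,n)$ has a hitting set of size at most $a-1$.
\end{prop}

If a minimal hitting set were too large, $V$ would contain $a$ sparse vectors forming an identity matrix on $a$ coordinates. The proof divides nearly all of these vectors into groups and attaches a random vector to each group. The larger the group, the lighter its random vector has to be, while random vectors of different groups are far apart. A Johnson-type count on the other $n-a$ coordinates shows that this is impossible.

\begin{proof}
Put $N=n-a$ and, for $x\ge0$,
\[
J(x)=\frac N2\Big(1-\Big(1-\frac{2x}{N}\Big)_+^2\Big),
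\]
where $s_+=\max\{s,0\}$. Thus $J(x)=2x-2x^2/N$ for $x\le N/2$, and $J(x)=N/2$ otherwise. The function $J$ is nondecreasing and $2$-Lipschitz, and the maximum in \eqref{range} equals $\max\{a,J(a)\}$.

We use induction on $a$. If $V$ has no nonzero sparse vector, as is the case for $a=1$, the empty set is a hitting set.

Suppose that $V$ has a nonzero sparse vector $v$ of weight $s\le b-a+1$. Here we argue as in \cite[Claim 1 and Remark 1]{aabs}. Let $V'\subseteq\F_2^{n-s}$ consist of the vectors of $V$ that vanish on $\supp(v)$, with these coordinates deleted. For $u\in V'$, neither $w(u)$ nor $w(u)+s$ lies in $[a,b]$. As $b-s\ge a-1$, the space $V'$ avoids $A(a-s,b,n-s)$. The triple $(a-s,b,n-s)$ has the same $N$, so it satisfies \eqref{range}. By induction, there is a set of at most $a-s-1$ coordinates meeting the support of every nonzero vector of $V'$ of weight at most $b$. Adding $\supp(v)$ to it gives the required hitting set for $V$.

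From now on, assume that there is no such $v$. Let $q$ be the largest power of two with $q^6\le n$, and let $\Delta=n/q$. Then $q^5\le\Delta<2n^{5/6}$, so
\begin{align}
b\ge\max\{a,J(a)\}+12\Delta, \qquad w(v)>12\Delta \quad\text{for all } v\in V\setminus\{0\}. \label{setup}
\end{align}
Let $T$ be a hitting set which is minimal under inclusion, and suppose for a contradiction that $|T|\ge a$. By minimality, for each $i\in T$ there is a sparse $u_i\in V$ with $\supp(u_i)\cap T=\{i\}$. Fix $S\subseteq T$ of size $a$, and let $\bar S=[n]\setminus S$, so that $|\bar S|=N$. For $I\subseteq S$, the support of $\sum_{i\in I}u_i$ meets $S$ exactly in $I$. In particular $\sum_{i\in S}u_i$ has weight at least $a$, so it is dense and $b<n$. Also $12\Delta<w(u_i)<a<n$, so $|S|>\Delta$ and $q>12$.

Two facts will be used repeatedly. First, if $Y$ takes values in $V$ and $\nu(Y)\le\Delta^2$, then
\begin{align}
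\mu(y+Y)\notin[a+\Delta,\,b-\Delta]\qquad\text{for all } y\in V, \label{gap}
\end{align}
because $w(y+Y)$ takes some value within $\Delta$ of its mean. Second, if $Z,Z'$ are independent with the same law, and $w_S(Z+Z')\le\Delta$ always, then
\begin{align}
\mu(Z+Z')\le\Delta+\frac12\sum_{c\in\bar S}\big(1-\lambda_Z(c)^2\big)\le \Delta+J(\mu(Z)). \label{doubling}
\end{align}
The last step is the Cauchy--Schwarz inequality, since the average of $\lambda_Z$ over $\bar S$ is at least $1-2\mu(Z)/N$.

For $P\subseteq S$, a {\it probe on $P$} is a random vector $X$ with values in the span of $\{u_i:i\in P\}$ such that
\[
\lambda_X\ge0,\qquad \Pr[X\ne0]\ge\frac12,\qquad \nu(X)\le\frac{\Delta^2}{q},\qquad w_S(X)\le\frac{\Delta}{q}\ \text{ always}.
\]
By \eqref{setup}, every probe has $\mu(X)>6\Delta$. By Lemma \ref{basic}, a sum $Y$ of at most $q$ probes has $\lambda_Y\ge0$, $w_S(Y)\le\Delta$ and $\nu(Y)\le\Delta^2$, so it satisfies \eqref{gap}.

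\begin{claim}\label{probe}
If $P\subseteq S$ and $|P|\ge\Delta$, there is a probe on $P$ such that every sum of at most $q$ independent copies of it has expected weight less than $a+\Delta$.
\end{claim}
\begin{proof}[Proof of Claim \ref{probe}]
We first produce many sparse vectors. Let $t=q^3$, which is a power of two. Let $R_r$ be the sum of $r$ vectors drawn independently and uniformly from $\{u_i:i\in P\}$, and let $\pi_r$ be the probability that $R_r$ is sparse. Thus $\pi_1=1$. Suppose that $2r\le t$ and $\pi_r>0$, and let $R,R'$ be independent copies of $R_r$, each conditioned on being sparse. Since $w_S(R+R')\le t\le\Delta$, \eqref{doubling} gives
\[
\mu(R+R')\le J(a)+\Delta\le b-11\Delta.
\]
By Markov's inequality, $R+R'$ has weight at most $b$, and hence is sparse, with probability at least $11\Delta/b\ge4/q$. So $\pi_{2r}\ge(4/q)\pi_r^2$, and by induction $\pi_t\ge(4/q)^{t-1}\ge(4/q)^t$.

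Since $R_t$ is the sum of two independent copies of $R_{t/2}$, the Cauchy--Schwarz inequality gives $\Pr[R_t=x]\le\Pr[R_t=0]$ for every $x$. The $u_i$ are linearly independent, so $R_t=0$ only if the $t$ draws can be split into pairs of equal vectors. There are at most $t^{t/2}$ pairings, whence
\[
\Pr[R_t=x]\le(t/|P|)^{t/2}\le(q^3/q^5)^{t/2}=q^{-t}.
\]
The set $B$ of sparse values of $R_t$ therefore has size at least $4^t\ge2e^t$.

By Lemma \ref{entropy}, there is a random vector $Z$ in $B$ with $\nu(Z)\le n^2/(2t)=\Delta^2/(2q)$ which takes each value with probability at most $1/2$. Let $Z_r$ be the sum of $r$ independent copies of $Z$. Then $X=Z_2$ is a probe on $P$. Indeed, $\lambda_X=\lambda_Z^2$, $\Pr[X=0]\le1/2$, $\nu(X)\le\Delta^2/q$ and $w_S(X)\le2q^3\le\Delta/q$.

We have $\mu(Z_1)<a$. If $r\le q$ and $\mu(Z_r)<a+\Delta$, then $Z_{2r}$ is a sum of $r$ probes, and \eqref{doubling} gives
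\[
\mu(Z_{2r})\le J(a+\Delta)+\Delta\le J(a)+3\Delta<b-\Delta.
\]
So $\mu(Z_{2r})<a+\Delta$ by \eqref{gap}. Taking $r=1,2,4,\dots,q$ proves the claim for the sum of $q$ copies of $X$. For fewer copies it follows from Lemma \ref{basic}(iii).
\end{proof}

\begin{claim}\label{group}
If $P\subseteq S$ and $|P|\ge\Delta$, there are a nonempty set $G\subseteq P$ and a sum $Y$ of at least one and at most $q/2$ probes on $P$ such that
\begin{enumerate}
\item[(i)] $\mu(Y)+|G|<a+2\Delta$;
\item[(ii)] $\mu(Y+X)>b-\Delta$ for every probe $X$ on $P\setminus G$.
\end{enumerate}
\end{claim}
\begin{proof}[Proof of Claim \ref{group}]
Start with $Y=0$ and $G=\emptyset$. Call a probe $X$ on $P\setminus G$ {\it admissible} if $\mu(Y+X)<a+\Delta$. Given an admissible $X$, we make one of two moves.
\begin{itemize}
\item[(A)] If $\mu(Y+X)\ge\mu(Y)+\Delta$, replace $Y$ by $Y+X$.
\item[(B)] Otherwise $\E\|X\|_Y<\Delta$, by Lemma \ref{basic}(ii). Since $\|\cdot\|_Y\ge0$ and $\Pr[X\neq0]\ge1/2$, some nonzero value $v$ of $X$ has $\|v\|_Y<2\Delta$. Record $v$, and add to $G$ the set $\supp(v)\cap S$, which is a nonempty subset of $P\setminus G$.
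\end{itemize}
Throughout the process $\lambda_Y\ge0$, so $\mu(Y)\le n/2=q\Delta/2$. Hence there are at most $q/2$ moves of type (A). There are at most $|P|$ moves of type (B).

At first we use the probe from Claim \ref{probe} repeatedly. It remains admissible as long as all moves have been of type (A), because $q/2+1\le q$. The first move is of type (A), since a probe has expected weight above $6\Delta$, and eventually a move of type (B) occurs. After that we use arbitrary admissible probes until none is left. In the end $G$ is nonempty, $Y$ has the required number of summands, and $\mu(Y)<a+\Delta$. As no probe is admissible, \eqref{gap} applied to $Y+X$ gives (ii).

Let $v_1,\dots,v_h$ be the recorded vectors. A move of type (A) multiplies each $\lambda_Y(c)$ by a number in $[0,1]$, so $\|v_l\|_Y<2\Delta$ still holds for the final $Y$. Let $y_0=0$ and $y_l=v_1+\dots+v_l$. By Lemma \ref{basic},
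\[
\mu(y_l+Y)\le\mu(y_{l-1}+Y)+2\Delta .
\]
This sequence starts below $a+\Delta$, and by \eqref{gap} it avoids $[a+\Delta,b-\Delta]$, an interval of length at least $10\Delta$. So it stays below $a+\Delta$. The sets $\supp(v_l)\cap S$ partition $G$, so $G\subseteq\supp(y_h)$. Since $w_S(Y)\le\Delta/2$ always,
\[
\|y_h\|_Y\ge\sum_{c\in G}\lambda_Y(c)=|G|-2\,\E\, w_G(Y)\ge|G|-\Delta.
\]
Together with $\mu(Y)+\|y_h\|_Y=\mu(y_h+Y)<a+\Delta$, this proves (i).
\end{proof}

Let $P_0=S$. As long as $|P_{j-1}|\ge\Delta$, apply Claim \ref{group} to $P_{j-1}$ to obtain $G_j$ and $Y_j$, and put $P_j=P_{j-1}\setminus G_j$. The process stops after $K\ge1$ rounds, with $\sum_j|G_j|>a-\Delta$. Summing Claim \ref{group}(i) over the rounds gives
\begin{align}
\sum_{j=1}^K\mu(Y_j)<(K-1)a+(2K+1)\Delta. \label{total}
\end{align}
By Lemma \ref{basic}(iii), $\mu(Y_1)$ is at least the expected weight of one of its probes, so $\mu(Y_1)>6\Delta$. Hence \eqref{total} rules out $K=1$. For $i<j$, each summand of $Y_j$ is a probe on $P_{j-1}$, and so also on $P_i$. Claim \ref{group}(ii) and Lemma \ref{basic}(iii) therefore give
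\begin{align}
\mu(Y_i+Y_j)>b-\Delta\qquad\text{for all } i\ne j. \label{far}
\end{align}

It remains to see that \eqref{total} and \eqref{far} are incompatible. As $K\ge2$, the right-hand side of \eqref{total} is at most $(K-1)(a+5\Delta)$. Write $\lambda_j=\lambda_{Y_j}$, $\Lambda=\sum_j\lambda_j$ and $\zeta=1-2(a+5\Delta)/N$, and let $\langle f\rangle$ denote the average of a function $f$ over $\bar S$. Then
\[
\langle\Lambda\rangle\ge K-\frac2N\sum_{j=1}^K\mu(Y_j)\ge1+(K-1)\zeta .
\]
If $\zeta\ge0$, then using $0\le\lambda_j\le1$ and $\zeta\le1$ we obtain
\[
\sum_{i\ne j}\langle\lambda_i\lambda_j\rangle\ge\langle\Lambda^2-\Lambda\rangle\ge\langle\Lambda\rangle\big(\langle\Lambda\rangle-1\big)\ge K(K-1)\zeta^2,
\]
where the sum is over ordered pairs. So there are $i\ne j$ with $\langle\lambda_i\lambda_j\rangle\ge\zeta_+^2$, and this is trivially true when $\zeta<0$. For this pair, $Y_i+Y_j$ is a sum of at most $q$ probes, so
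\[
\mu(Y_i+Y_j)\le\Delta+\frac N2\big(1-\zeta_+^2\big)=\Delta+J(a+5\Delta)\le J(a)+11\Delta\le b-\Delta .
\]
This contradicts \eqref{far}. Hence $|T|\le a-1$.
\end{proof}

\begin{remark}
We have not optimized the term $24n^{5/6}$ in \eqref{range}. It cannot be replaced by $2$: the proof of \cite[Proposition 3]{aabs} shows that \eqref{identity} fails for large $n$ when $a/n$ tends to a limit in $(1/3,1/2)$ and $[a,b]$ contains no multiple of $4$.
\end{remark}

We turn to the asymptotic regime. In both corollaries, $0\le\alpha<\beta\le1$ are fixed, and $1\le a<b\le n$ are integers with $a/n\to\alpha$ and $b/n\to\beta$ as $n\to\infty$.

\begin{corol}\label{asymp}
If $\beta>2\alpha(1-2\alpha)/(1-\alpha)$, then \eqref{identity} holds for all sufficiently large $n$. If $\beta=2\alpha(1-2\alpha)/(1-\alpha)$, then it holds up to $o(n)$.
\end{corol}
\begin{proof}
Since $2\alpha(1-2\alpha)/(1-\alpha)=2\alpha-2\alpha^2/(1-\alpha)$, the first assertion follows from Proposition \ref{main}. In the case of equality we have $\alpha>0$ and $\beta\le1/2$. Fix $0<\gamma<1/4$ and let $n'=\lceil(1-\gamma)n\rceil$. For large $n$, Proposition \ref{main} applies to $(a,b,n')$, and
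\[
m^*(a,b,n)\ge m^*(a,b,n')=m^*(1,b,n'-a+1)\ge m^*(1,b,n-a+1)-\gamma n.
\]
The first inequality comes from deleting $n-n'$ columns of a query matrix, and the last from polling $n-n'$ additional coordinates. Since $\gamma$ is arbitrary and $m^*(a,b,n)\le m^*(1,b,n-a+1)$ always holds, the result follows.
\end{proof}

Polling takes $n-a+1$ queries. The next corollary determines, for all $\alpha<\beta$, whether parities can save a linear number of them.

\begin{corol}\label{polling}
We have $m^*(a,b,n)=(1-\alpha)n+o(n)$ if and only if $\alpha+2\beta\ge1$. If $\alpha+2\beta>1$, then for all sufficiently large $n$,
\[
m^*(a,b,n)=n-a+1-\max\Big\{k\ge0:\ \sum_{i=0}^{k-1}\Big\lceil\frac{b+1}{2^i}\Big\rceil\le n-a+1\Big\}.
\]
\end{corol}
\begin{proof}
If $\alpha+2\beta<1$, then $\beta/(1-\alpha)<1/2$, and the Gilbert--Varshamov bound gives
\[
m^*(a,b,n)\le m^*(1,b,n-a+1)\le(1-\alpha)H\Big(\frac{\beta}{1-\alpha}\Big)n+o(n),
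\]
where the entropy is less than $1$. If $\alpha+2\beta\ge1$, then
\[
\beta\ge\frac{1-\alpha}{2}=\frac{2\alpha(1-2\alpha)}{1-\alpha}+\frac{(1-3\alpha)^2}{2(1-\alpha)},
\]
so Corollary \ref{asymp} applies, and Plotkin's bound gives $m^*(1,b,n-a+1)=(1-\alpha)n+o(n)$.

If $\alpha+2\beta>1$, then \eqref{identity} holds exactly for large $n$. With $L=n-a+1$ and $d=b+1$, inequality \eqref{gries} implies $2^{-k}\ge1-L/(2d)$, which is bounded away from $0$. So only boundedly many values of $k$ satisfy \eqref{gries}. By \cite{bm}, a code of length $L$ and distance at least $d$ exists for each of them when $n$ is large.
\end{proof}

In Example \ref{ex1} we have $\alpha+2\beta=1.21$. The maximum in Corollary \ref{polling} equals $1$, because $0.41<0.61<\frac32\cdot0.41$, and so $m^*=0.61n$ for large $n$. In Example \ref{ex2} we have $2\alpha(1-2\alpha)/(1-\alpha)=1/3<\beta$, so Corollary \ref{asymp} shows that the strategy described there is optimal for large $n$.

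\section{A counter-example to the generality of Proposition \ref{structure}}\label{counter}
As $\alpha\to0$, the ratio $\beta/\alpha$ required in Corollary \ref{asymp} tends to $2$. For the conclusion of Proposition \ref{structure}, this is unavoidable.

\begin{prop}\label{barrier}
For every $1<\kappa<2$ there is $\alpha_0>0$ with the following property. Let $0<\alpha<\alpha_0$, $a=\lceil\alpha n\rceil$ and $b=\lfloor\kappa\alpha n\rfloor$. For all sufficiently large $n$, some subspace avoiding $A(a,b,n)$ has no hitting set of size less than $\alpha_0n$.
\end{prop}
\begin{proof}
Choose $\eta>0$ with $1-2\eta>\kappa(1/2+\eta)$. Let $\alpha_0=\eta^2/4$ and $\ell=\lfloor(a-1)/(1/2+\eta)\rfloor$. By Hoeffding's inequality, a uniform vector of $\F_2^\ell$ has weight outside $[(1/2-\eta)\ell,(1/2+\eta)\ell]$ with probability at most $2e^{-2\eta^2\ell}$. For large $n$, a union bound applied to a random generator matrix gives a code $C\subseteq\F_2^\ell$ of dimension $\lfloor\eta^2\ell\rfloor$ with all nonzero weights in this interval.

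Let $V$ be the direct sum of $\lfloor n/\ell\rfloor$ copies of $C$ on disjoint blocks of coordinates, padded with zeros. A vector of $V$ with one nonzero block has weight at most $a-1$. A vector with two or more has weight at least $(1-2\eta)\ell$, which exceeds $b$ for large $n$. So $V$ avoids $A(a,b,n)$. A hitting set must contain at least $\dim C$ coordinates of each block, since otherwise some nonzero vector of that copy of $C$ vanishes on it. For large $n$, its size is therefore at least $\lfloor n/\ell\rfloor\lfloor\eta^2\ell\rfloor\ge\eta^2n/4$.
\end{proof}

These subspaces are not claimed to have maximal dimension, so they do not refute \eqref{identity} or \eqref{conj}. They show that shortening an arbitrary kernel cannot prove the full conjecture.

\section{Future work}
The main remaining case of \eqref{conj} is
\[
0<\alpha<\frac13,\qquad \alpha<\beta<\frac{2\alpha(1-2\alpha)}{1-\alpha}.
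\]
In view of Proposition \ref{barrier}, a proof for small $\alpha$ would have to use the fact that the kernel has nearly maximal dimension, or else turn it into a code by some operation other than shortening.

A second question is how thin the annulus can be when $a/n$ stays above a constant greater than $1/3$. Is a bounded value of $b-a$ enough for \eqref{identity}? This is related to a conjecture of Sidorenko \cite[Conjecture 5.16]{sidorenko}, which amounts to saying that every code of length $10k$ and dimension $4k+1$ has a vector of weight $4k$. Proposition \ref{main} and \eqref{gries} give only a vector of weight between $4k-O(k^{5/6})$ and $4k$.

Finally, it would be interesting to know whether the argument extends to larger fields, and to symmetric sets that are unions of several annuli.

\begin{thebibliography}{99}

\bibitem{aabs}
E.~Abbe, N.~Alon, A.~S.~Bandeira and C.~Sandon, \emph{Linear Boolean classification, coding and ``the critical problem''}, IEEE Transactions on Information Theory \textbf{62} (2016).

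\bibitem{bandeira}
A.~S.~Bandeira, \emph{Ten lectures and forty-two open problems in the mathematics of data science}, lecture notes, MIT 18.S096, 2015.

\bibitem{bcz}
L.~Bassalygo, G.~Cohen and G.~Z\'emor, \emph{Codes with forbidden distances}, Discrete Mathematics \textbf{213} (2000), 3--11.

\bibitem{bm}
L.~D.~Baumert and R.~J.~McEliece, \emph{A note on the Griesmer bound}, IEEE Transactions on Information Theory \textbf{19} (1973), 134--135.

\bibitem{crapo}
H.~H.~Crapo and G.-C.~Rota, \emph{On the foundations of combinatorial theory: Combinatorial geometries}, MIT Press, Cambridge, MA, 1970.

\bibitem{eldan}
R.~Eldan, \emph{Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation}, arXiv:1811.11530, 2018.

\bibitem{efin}
H.~Enomoto, P.~Frankl, N.~Ito and K.~Nomura, \emph{Codes with given distances}, Graphs and Combinatorics \textbf{3} (1987), 25--38.

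\bibitem{griesmer}
J.~H.~Griesmer, \emph{A bound for error-correcting codes}, IBM Journal of Research and Development \textbf{4} (1960), 532--542.

\bibitem{johnson}
S.~M.~Johnson, \emph{A new upper bound for error-correcting codes}, IRE Transactions on Information Theory \textbf{8} (1962), 203--207.

\bibitem{plotkin}
M.~Plotkin, \emph{Binary codes with specified minimum distance}, IRE Transactions on Information Theory \textbf{6} (1960), 445--450.

\bibitem{rt}
P.~Raghavendra and N.~Tan, \emph{Approximating CSPs with global cardinality constraints using SDP hierarchies}, Proc.\ ACM-SIAM Symposium on Discrete Algorithms, 2012.

\bibitem{sidorenko}
A.~Sidorenko, \emph{On generalized Erd\H{o}s--Ginzburg--Ziv constants for $\mathbb{Z}_2^d$}, arXiv:1808.06555, 2018.

\bibitem{varshamov}
R.~R.~Varshamov, \emph{Estimate of the number of signals in error correcting codes}, Dokl.\ Akad.\ Nauk SSSR \textbf{117} (1957), 739--741.

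\end{thebibliography}

\end{document}
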